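# Tight Limits on Coordinate-Wise Adaptive Regret Bounds for Online Optimization with a Linear Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods give every coordinate its own learning rate, and FWAdaBound combines such rates with the Frank–Wolfe method. We determine how much of this adaptivity survives when a convex subset of the cube is accessed only through $b$ linear minimizations per round. We consider regret bounds that hold in every dimension, for a known horizon $T$, and have the form $\sum_i\phi(\mathbf g_{1:T,i})$. Here $\phi$ is a symmetric norm and $\mathbf g_{1:T,i}$ is the gradient history of coordinate $i$. Up to absolute constants, such a bound is attainable if and only if $\phi$ dominates a member of an explicit one-parameter family. The lower bound covers all randomized learners and uses oblivious linear losses in polynomial dimension. For $b=1$ and $1<p\le2$, the smallest attainable multiple of $\sum_i\|\mathbf g_{1:T,i}\|_p$ is $\Theta(T^{2(p-1)^2/(p(3p-2))})$. In particular, $p=4/3$ costs a factor $T^{1/12}$, although the corresponding bound in terms of Euclidean gradient norms costs only a constant.

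## 1. Introduction

Coordinate-wise learning rates are useful when some features occur often and others rarely. On a convex subset of $[-1,1]^n$, diagonal AdaGrad has regret $O(\sum_i\|\mathbf g_{1:T,i}\|_2)$ [2, 3]. A coordinate that receives $\ell$ unit gradients thus contributes $O(\sqrt\ell)$, whatever the other coordinates do. AdaGrad and its descendants, including AdaBound [4], need a weighted projection in each round.

Wang et al. [1] proposed FWAdaBound, which replaces this projection by one linear minimization and keeps the coordinate-wise rates. They state an $O(T^{3/4})$ regret bound, which does not reflect how often each coordinate is active. The worst-case exponent $3/4$ is now known to be optimal in high dimension [7–9], so we ask whether the bound can be made adaptive.

The natural target is $\sum_i\|\mathbf g_{1:T,i}\|_{4/3}$, which charges $\ell^{3/4}$ to a coordinate that is active in $\ell$ rounds. We show that this target cannot be reached with one call per round, and neither can its analogue for any exponent $p>1$. The exponent $p=1$ is achieved by never moving.

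The reason is that a convex combination of oracle answers uses the same weights in every coordinate. A long averaging window reacts too slowly for rare coordinates, and a short window is too noisy for frequent ones. We prove that no learner avoids this choice.

Our contributions are as follows.

(i) We define symmetric norms $\Phi_W$, indexed by a window length $W$. For each $W$, a deterministic algorithm has regret at most $68\sum_i\Phi_W(\mathbf g_{1:T,i})$ for convex losses on convex subsets of the cube that contain the origin (Theorem 8).

(ii) Suppose that a symmetric norm $\phi$ gives a bound $\sum_i\phi(\mathbf g_{1:T,i})$ on the expected regret of some learner in every dimension. We prove that $\phi\ge\Phi_W/180$ for some $W$ (Theorem 13).

(iii) We derive the optimal factor in front of every coordinate-wise $\ell_p$ bound with $1<p\le2$, and a trade-off between frequent and rare coordinates (Corollaries 15 and 16). The Euclidean $\ell_{4/3}$ bound, in contrast, is attainable with one call per round (Proposition 17).

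Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 gives the algorithm and the assumptions. Sections 5 and 6 prove the upper and lower bounds. Section 7 draws consequences, and Section 8 concludes.

## 2. Related Work

Hazan and Kale [5] obtained $O(T^{3/4})$ regret with one linear minimization per round. Combettes et al. [6] combined AdaGrad's metric with Frank–Wolfe steps for finite-sum optimization.

Three recent papers settle the worst-case rate in Euclidean geometry. Sinha [7] proved an $\Omega(T^{3/4}b^{-1/4})$ lower bound for deterministic learners. Weibel et al. [8] proved it for randomized learners and linear losses, with a matching algorithm. Aggarwal [9] treated randomized learners and convex losses under both total and per-round budgets.

These results describe an instance by its diameter and its largest gradient norm, and they leave open which data-dependent bounds are possible. Our characterization gives the same rate $\sqrt T+T^{3/4}b^{-1/4}$ when $\phi$ is a multiple of $\|\cdot\|_\infty$, and it also decides every other symmetric norm.

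Our lower bound borrows from [8] a chain of vertices made of a martingale and private noise, together with the comparison against a truncated oracle. A tension between new information and averaging also drives [9]. The chain in [8] is hidden by a random rotation, which would destroy the coordinate histories that we must control. We hide it with clipped $\ell_1$ neighborhoods instead, and we construct losses whose histories are controlled by two arbitrary prescribed sequences. The grouping argument in Lemma 9 follows Montgomery-Smith [10], and Lemma 10 is in the spirit of Kwapień and Schütt [11].

Our algorithm uses blocks and an infeasible auxiliary sequence as in [12], and two interleaved copies as in [9]. It couples the auxiliary sequence to the oracle answers by a multiplier, as Asgari and Neely [13] do offline. We choose the multiplier separately in each coordinate by coin betting [14] with a mixture of learning rates [15]. This choice avoids extra logarithmic factors in $n$ and $T$.

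We use no result of [1].

## 3. Preliminaries

Vectors are bold, and squares, roots, absolute values and quotients of vectors are entrywise, with $0/0=0$. Let $\mathbf a^*$ be the nonincreasing rearrangement of $|\mathbf a|$, and let $\operatorname{top}_\ell(\mathbf a)=a_1^*+\dots+a_\ell^*$. The vector $\mathbf 1_\ell\in\mathbb R^T$ consists of $\ell$ ones followed by zeros. A norm is *symmetric* if it is invariant under permutations and sign changes.

We use two classical facts.

* **Ky Fan dominance** [16]. If $\operatorname{top}_\ell(\mathbf a)\le\operatorname{top}_\ell(\mathbf a')$ for all $\ell$, then $\phi(\mathbf a)\le\phi(\mathbf a')$ for every symmetric norm $\phi$.
* **Khintchine's inequality** [17]. Independent uniform signs $\sigma_k$ satisfy $\mathbb E|\sum_ka_k\sigma_k|\ge\|\mathbf a\|_2/\sqrt2$.

In round $t$, the learner plays $\mathbf x_t\in\mathcal F$ and observes $\mathbf g_t\in\partial f_t(\mathbf x_t)$. We write $\mathbf g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$. The regret is

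$$R(T)=\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathbf u\in\mathcal F}\sum_{t=1}^Tf_t(\mathbf u).$$

Fix the number $b\ge1$ of oracle calls per round. For a window $W\in\{1,\dots,T\}$, put $K=\lfloor T/W\rfloor$ and $m=bW$. For $1\le k\le K$, put

$$I_k=\{(k-1)W+1,\dots,kW\},\qquad \omega_k=\min\Big\{1,\sqrt{\ln(eK/k)/m}\Big\}.$$

Then $\nu(\mathbf A)=\sum_k\omega_kA_k^*$ is a symmetric norm on $\mathbb R^K$, and

$$\nu(\mathbf A)\ge\frac{\|\mathbf A\|_1}{\sqrt m},\qquad \sum_{l\le k}\omega_l\le\sqrt2\,k\omega_k.\tag{1}$$

The second inequality follows from concavity and $\frac1k\sum_{l\le k}\ln(eK/l)\le\ln(eK/k)+1\le2\ln(eK/k)$.

For $\mathbf a\in\mathbb R^T$, let $\mathbf A(\mathbf a)\in\mathbb R^K$ have entries $A_k=\sum_{t\in I_k}a_t^*$. Define

$$D_W(\mathbf a)=\|\mathbf A(\mathbf a)\|_2,\qquad N_W(\mathbf a)=\nu(\mathbf A(\mathbf a)),\qquad \Phi_W=D_W+N_W.\tag{2}$$

The term $D_W$ is the cost of a delay of $W$ rounds. The term $N_W$ is the cost of the noise in an average of $m$ oracle answers.

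The sums of $|a_t|$ over any $K$ disjoint sets of size at most $W$ form a vector that is dominated by $\mathbf A(\mathbf a)$ in the sense of Ky Fan. Hence $D_W(\mathbf a)$ and $N_W(\mathbf a)$ are the maxima of $\|\cdot\|_2$ and $\nu$ over all such vectors. In particular, both are symmetric norms.

## 4. Algorithm Design and Assumptions

### 4.1. Algorithm Design

We begin with a scalar betting rule. Let $l_0=\min\{m,\lfloor\ln(e+K)\rfloor\}$ and $\eta_l=\frac14\sqrt{l/m}$. For $r_1,\dots,r_{s-1}\in[-2,2]$, set

$$\beta_s(r_1,\dots,r_{s-1})=4\sqrt m\sum_{l=1}^{l_0}\sum_{\epsilon=\pm1}\epsilon\,\eta_l\,e^{-l}\prod_{j<s}(1+\epsilon\eta_lr_j).\tag{3}$$

The algorithm runs AdaGrad on the cube, where projection is clipping. It uses (3) to keep the AdaGrad iterate close to an average of oracle answers.

**Algorithm 1 (window $W$).** Keep two copies of a state $(\mathbf X,\mathbf Y,\mathbf h,\mathbf S)$, initially zero. One copy owns the odd blocks $I_k$ and the other owns the even blocks. The owner plays its $\mathbf X$ throughout a block and records the sum $\mathbf G$ of the gradients. During the next block, it performs the following update at a rate of $b$ oracle calls per round.

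1. Set $\mathbf h\leftarrow\sqrt{\mathbf h^2+\mathbf G^2}$ and $\mathbf S\leftarrow\mathbf S+|\mathbf G|$.
2. For $s=1,\dots,m$, compute
   * $\lambda_{s,i}=(S_i/K)\,\beta_s(r_{1,i},\dots,r_{s-1,i})$ for every $i$,
   * $\mathbf y_s=\operatorname{Clip}\big(\mathbf Y-(\mathbf G+\boldsymbol\lambda_s)/\mathbf h,\,-1,\,1\big)$,
   * $\mathbf w_s\in\arg\min_{\mathbf w\in\mathcal F}\langle-\boldsymbol\lambda_s,\mathbf w\rangle$,
   * $\mathbf r_s=\mathbf y_s-\mathbf w_s$.
3. Set $\mathbf Y\leftarrow\frac1m\sum_s\mathbf y_s$ and $\mathbf X\leftarrow\frac1m\sum_s\mathbf w_s$.

After round $KW$, play $\mathbf 0$.

### 4.2. Assumptions

**Assumption 1.** The set $\mathcal F$ is convex and compact, and $\mathbf 0\in\mathcal F\subseteq[-1,1]^n$.

**Assumption 2.** Each $f_t$ is convex and has a subgradient at every point of $\mathcal F$.

**Assumption 3.** The learner knows $n$, $T$ and $b$. Its only access to $\mathcal F$ is a fixed oracle that maps a query $\mathbf q$ to a minimizer of $\langle\mathbf q,\cdot\rangle$ over $\mathcal F$. In each round, it makes at most $b$ calls and then plays a point of $\mathcal F$. Queries and plays are arbitrary measurable functions of its observations and of a random seed.

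A set with $\ell_\infty$ diameter $B_\infty$ and a known feasible point, as in [1], satisfies Assumption 1 after translation and scaling. The bounds are then multiplied by $B_\infty$. Algorithm 1 satisfies Assumption 3 because it plays only $\mathbf 0$ and averages of oracle answers.

## 5. Convergence Analysis

**Definition 4.** A symmetric norm $\phi$ on $\mathbb R^T$ is *attainable* with $b$ calls per round if, for every $n$, some learner satisfying Assumption 3 guarantees

$$\mathbb E\,R(T)\le\sum_{i=1}^n\phi(\mathbf g_{1:T,i})$$

for every set satisfying Assumption 1, every oracle for that set, and every fixed sequence of linear losses $f_t=\langle\mathbf g_t,\cdot\rangle$.

We first analyze the betting rule. Put $\chi(z)=\min\{1,\sqrt{\ln(e+z)/m}\}$.

**Lemma 5.** *Let $r_1,\dots,r_m\in[-2,2]$ have mean $\bar r$. For every $z\in[0,K]$,*

$$z|\bar r|\le\frac1m\sum_{s=1}^m\beta_sr_s+\frac8{\sqrt m}+11z\chi(z).\tag{4}$$

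*Proof.* Let

$$Z_s=\sum_{l\le l_0}\sum_{\epsilon=\pm1}e^{-l}\prod_{j\le s}(1+\epsilon\eta_lr_j).$$

All factors are positive because $|\eta_lr_j|\le1/2$. We have $\beta_sr_s=4\sqrt m(Z_s-Z_{s-1})$ and $Z_0<2$. The first two terms on the right of (4) therefore add up to at least $4Z_m/\sqrt m>0$.

Put $\Lambda=\ln(e+z)$. If $\Lambda\ge m$, then (4) follows from $|\bar r|\le2$. Otherwise, $l=\lfloor\Lambda\rfloor$ satisfies $1\le l\le l_0$ and $l\ge\Lambda/2$. Keep one term of $Z_m$ and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives

$$\ln Z_m\ge\tfrac14\sqrt{lm}\,|\bar r|-\tfrac54l.$$

Moreover, $z\ln Z_m=z\Lambda+z\ln\frac{Z_m}{e+z}\le z\Lambda+Z_m$. Hence

$$z|\bar r|\le5z\sqrt{\frac lm}+\frac{4(z\Lambda+Z_m)}{\sqrt{lm}}\le(5+4\sqrt2)\,z\sqrt{\frac\Lambda m}+\frac{4Z_m}{\sqrt m}.\qquad\square$$

Now fix one copy and number its blocks $k=1,\dots,K'$, where $K'\le K$. In its $k$th block, it holds $\mathbf X_k,\mathbf Y_k$ and receives $\mathbf G_k$. The following update uses $\mathbf h_k$ and $\mathbf S_k$. For the analysis, we also carry out the last update. Let $\mathbf G_{\cdot,i}=(G_{k,i})_k$, padded with zeros to length $K$.

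With $\boldsymbol\lambda_s$ and $\mathbf r_s$ taken from the $k$th update, define

$$J_{k,i}=\frac1m\sum_{s=1}^m\lambda_{s,i}r_{s,i}+\frac{8S_{k,i}}{K\sqrt m}.$$

Lemma 5 with $z=0$ shows that $J_{k,i}\ge0$.

**Lemma 6.** *For every $\mathbf u\in\mathcal F$,*

$$\sum_k\langle\mathbf G_k,\mathbf Y_k-\mathbf u\rangle+\sum_{k,i}J_{k,i}\le\sum_i\big(3\|\mathbf G_{\cdot,i}\|_2+8\nu(\mathbf G_{\cdot,i})\big).$$

*Proof.* Write $\|\mathbf y\|_{(k)}^2=\sum_ih_{k,i}y_i^2$. If $h_{k,i}=0$, then $G_{k,i}=\lambda_{s,i}=0$. Thus $\mathbf y_s$ minimizes $\langle\mathbf G_k+\boldsymbol\lambda_s,\mathbf y\rangle+\frac12\|\mathbf y-\mathbf Y_k\|_{(k)}^2$ over the cube, and its optimality condition gives

$$\langle\mathbf G_k+\boldsymbol\lambda_s,\mathbf y_s-\mathbf u\rangle\le\tfrac12\|\mathbf Y_k-\mathbf u\|_{(k)}^2-\tfrac12\|\mathbf y_s-\mathbf u\|_{(k)}^2-\tfrac12\|\mathbf y_s-\mathbf Y_k\|_{(k)}^2.$$

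The choice of $\mathbf w_s$ gives $\langle\boldsymbol\lambda_s,\mathbf r_s\rangle\le\langle\boldsymbol\lambda_s,\mathbf y_s-\mathbf u\rangle$. Young's inequality gives

$$\langle\mathbf G_k,\mathbf Y_k-\mathbf y_s\rangle\le\tfrac12\|\mathbf y_s-\mathbf Y_k\|_{(k)}^2+\sum_i\frac{G_{k,i}^2}{2h_{k,i}}.$$

Add these three inequalities, average over $s$, and use convexity of the square:

$$\langle\mathbf G_k,\mathbf Y_k-\mathbf u\rangle+\frac1m\sum_s\langle\boldsymbol\lambda_s,\mathbf r_s\rangle\le\tfrac12\|\mathbf Y_k-\mathbf u\|_{(k)}^2-\tfrac12\|\mathbf Y_{k+1}-\mathbf u\|_{(k)}^2+\sum_i\frac{G_{k,i}^2}{2h_{k,i}}.$$

Sum over $k$. In coordinate $i$, the distance terms contribute at most $2h_{K',i}$, since $h_{k,i}$ is nondecreasing and $|Y_{k,i}-u_i|\le2$. The last terms contribute at most $h_{K',i}=\|\mathbf G_{\cdot,i}\|_2$, since $G_{k,i}^2/(2h_{k,i})\le h_{k,i}-h_{k-1,i}$. Finally, $\sum_k8S_{k,i}/(K\sqrt m)\le8\nu(\mathbf G_{\cdot,i})$ by (1). $\square$

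**Lemma 7.** *For every coordinate $i$,*

$$\sum_k|G_{k,i}|\,|X_{k,i}-Y_{k,i}|\le\sum_kJ_{k,i}+4\|\mathbf G_{\cdot,i}\|_2+26\nu(\mathbf G_{\cdot,i}).$$

*Proof.* Drop the index $i$, ignore the terms with $G_k=0$, and put $S_0=0$ and $S=S_{K'}$. Call $k$ a *jump* if $|G_k|>S_{k-1}$. If $k^*$ is the last jump, then all jumps together contribute at most $2S_{k^*}\le4|G_{k^*}|\le4\|\mathbf G\|_2$.

If $k$ is not a jump, then $z_k=K|G_k|/S_{k-1}\le K$. Apply Lemma 5 to update $k-1$, where $\bar r=Y_k-X_k$, and multiply by $S_{k-1}/K$:

$$|G_k|\,|X_k-Y_k|\le J_{k-1}+11|G_k|\chi(z_k).$$

Let $\kappa(k)$ be the position of $|G_k|$ in the nonincreasing rearrangement. Since $|G_k|\le S/\kappa(k)$ and $S_k\le2S_{k-1}$,

$$e+z_k\le\frac{eK}{\kappa(k)}\cdot\frac{2S}{S_k},\qquad\text{so}\qquad\chi(z_k)\le\omega_{\kappa(k)}+\sqrt{\frac{\ln(2S/S_k)}m}.$$

We have $\sum_k|G_k|\omega_{\kappa(k)}=\nu(\mathbf G)$ and

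$$\sum_k|G_k|\sqrt{\ln(2S/S_k)}\le\int_0^S\sqrt{\ln(2S/x)}\,dx\le S\sqrt{1+\ln2}.$$

The claim follows from (1) and $11(1+\sqrt{1+\ln2})<26$. $\square$

**Theorem 8.** *Under Assumptions 1–3, for every $W\in\{1,\dots,T\}$ and every loss sequence, Algorithm 1 satisfies*

$$R(T)\le68\sum_{i=1}^n\Phi_W(\mathbf g_{1:T,i}).$$

*In particular, $68\Phi_W$ is attainable.*

*Proof.* By convexity, it suffices to bound $\sum_t\langle\mathbf g_t,\mathbf x_t-\mathbf u\rangle$. By Lemmas 6 and 7, each copy contributes at most $\sum_i(7\|\mathbf G_{\cdot,i}\|_2+34\nu(\mathbf G_{\cdot,i}))$. By the maximum property stated after (2), this is at most $\sum_i(7D_W+34N_W)(\mathbf g_{1:T,i})$. Fewer than $W$ rounds follow round $KW$, and they contribute at most $\sum_iD_W(\mathbf g_{1:T,i})$. $\square$

## 6. Lower Bound Analysis

### 6.1. Ingredients

Fix $W$. In the next two lemmas, $\mathbf a'\in\mathbb R^T$ is nonzero, $\mathbf A'=\mathbf A(\mathbf a')$, $A'_{K+1}=0$, and

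$$H_k=A'_1+\dots+A'_k=\operatorname{top}_{kW}(\mathbf a').$$

We first build a random variable that correlates with each of $m$ signs and whose size is controlled by $\mathbf A'$.

**Lemma 9.** *Let $\xi_1,\dots,\xi_m$ be independent uniform signs. There are a function $\zeta=\zeta(\xi_1,\dots,\xi_m)$ and a number $\Gamma'\ge N_W(\mathbf a')/4$, both positively homogeneous in $\mathbf a'$, such that $\mathbb E\zeta=0$, $|\zeta|\le A'_1$, and*

$$\mathbb E[\zeta\xi_s]=\frac{\Gamma'}K\quad(s\le m),\qquad\mathbb E(|\zeta|-A'_k)_+\le\frac{H_k-kA'_k}K\quad(k\le K).\tag{5}$$

*Proof.* Fix $k\le K$, and put $r=\min\{m,1+\lfloor\log_2(K/k)\rfloor\}$. Then $r\ge m\omega_k^2/2$ and $2^{r-1}\le K/k$.

Partition the signs into $r$ groups, each of size at least $m/(2r)$. Take the majority in each group, breaking a tie by its first member. These majorities are independent uniform signs. By symmetry, they are independent of the absolute values of the group sums. Let $\mu$ be their common value if they all agree, and $0$ otherwise, so that $\Pr(\mu\ne0)=2^{1-r}$.

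Let $\psi_k$ be the average of $(k/K)2^{r-1}\mu$ over all permutations of its $m$ arguments. Then $\mathbb E\psi_k=0$, $|\psi_k|\le1$ and $\mathbb E|\psi_k|\le k/K$. By permutation symmetry, Khintchine's inequality and (1),

$$\mathbb E[\psi_k\xi_s]=\frac k{Km}\sum_{\text{groups}}\mathbb E|\text{group sum}|\ge\frac k{2K}\sqrt{\frac rm}\ge\frac{k\omega_k}{2\sqrt2K}\ge\frac1{4K}\sum_{l\le k}\omega_l.$$

Set $\zeta=\sum_k(A'_k-A'_{k+1})\psi_k$. Then $\mathbb E\zeta=0$ and $|\zeta|\le A'_1$, and summation by parts gives $\Gamma'\ge\nu(\mathbf A')/4$. Finally,

$$(|\zeta|-A'_k)_+\le\sum_{l<k}(A'_l-A'_{l+1})|\psi_l|.$$

The right side has expectation at most $\frac1K\sum_{l<k}l(A'_l-A'_{l+1})=(H_k-kA'_k)/K$. $\square$

**Lemma 10.** *Let $\zeta_1,\dots,\zeta_K$ be copies of $\zeta$ built from disjoint sets of independent signs. For $t\in I_j$, let $W\gamma_t$ be the conditional expectation of $\zeta_j$ given a fixed subset of its signs, which may depend on $t$. Let $\gamma_t=0$ for $t>KW$. Then every symmetric norm satisfies $\mathbb E\phi(\boldsymbol\gamma)\le18\phi(\mathbf a')$.*

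*Proof.* Put $\Xi_k=\sum_t(|\gamma_t|-A'_k/W)_+$. Jensen's inequality and (5) give $\mathbb E\Xi_k\le H_k-kA'_k$. Therefore

$$\operatorname{top}_{kW}(\boldsymbol\gamma)\le kA'_k+\Xi_k\le H_k+|\Xi_k-\mathbb E\Xi_k|.$$

The $K$ blocks contribute independent terms in $[0,A'_1]$ to $\Xi_k$, so $\operatorname{Var}\Xi_k\le A'_1H_k$.

Sort the indices $k$ into classes $2^l\le H_k/A'_1<2^{l+1}$ with $l\ge0$. Let $k_l$ be the largest index in each nonempty class, and put

$$M=1+\sum_l\frac{|\Xi_{k_l}-\mathbb E\Xi_{k_l}|}{H_{k_l}},\qquad\text{so that}\qquad\mathbb EM\le1+\sum_{l\ge0}2^{-l/2}<4.5.$$

For $k$ in class $l$, we have $\operatorname{top}_{kW}(\boldsymbol\gamma)\le\operatorname{top}_{k_lW}(\boldsymbol\gamma)\le MH_{k_l}\le2MH_k$.

If $\ell\le W$, then $\operatorname{top}_\ell(\boldsymbol\gamma)\le\ell A'_1/W\le\operatorname{top}_\ell(\mathbf a')$. If $\ell>W$ and $k=\lfloor\ell/W\rfloor$, then

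$$\operatorname{top}_\ell(\boldsymbol\gamma)\le2\operatorname{top}_{kW}(\boldsymbol\gamma)\le4MH_k\le4M\operatorname{top}_\ell(\mathbf a').$$

Ky Fan dominance now gives $\phi(\boldsymbol\gamma)\le4M\phi(\mathbf a')$. $\square$

The next lemma limits what a query can reveal, even if it is supported on a few coordinates. For $\mathbf v\in[-1,1]^n$ and $\rho\ge0$, let

$$P(\mathbf v,\rho)=\{\mathbf x\in[-1,1]^n:\|\mathbf x-\mathbf v\|_1\le\rho\}.$$

**Lemma 11.** *Let $\mathbf v,\mathbf v'$ be random points of the cube such that the differences $v_i-v'_i$ are independent and centered. Let $\Delta>0$, $\rho'\ge0$ and $\rho\ge\rho'+\Delta$. For every fixed $\mathbf q$,*

$$\Pr\Big(\min_{\mathbf x\in P(\mathbf v,\rho)}\langle\mathbf q,\mathbf x\rangle>\min_{\mathbf x\in P(\mathbf v',\rho')}\langle\mathbf q,\mathbf x\rangle\Big)\le\frac{4n}{\Delta^2}.$$

*Proof.* After permuting and reflecting coordinates, assume $q_1\ge\dots\ge q_n\ge q_{n+1}=0$. Every $\mathbf x\in P(\mathbf v,\rho)$ satisfies $\sum_{i\le k}x_i\ge\max\{-k,\sum_{i\le k}v_i-\rho\}$.

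Define the *greedy point* by lowering $v_1,v_2,\dots$ toward $-1$ in turn, until the budget $\rho$ or the coordinates run out. It attains equality for all $k$ at once. Hence

$$\min_{\mathbf x\in P(\mathbf v,\rho)}\langle\mathbf q,\mathbf x\rangle=\sum_{k=1}^n(q_k-q_{k+1})\max\Big\{-k,\sum_{i\le k}v_i-\rho\Big\}.$$

The event in the lemma thus requires $\sum_{i\le k}(v_i-v'_i)>\Delta$ for some $k$. Kolmogorov's maximal inequality bounds its probability by $4n/\Delta^2$. $\square$

### 6.2. The Hard Instance

**Lemma 12.** *If $\phi$ is attainable, then for every $W$ at least one of the inequalities $D_W\le74\phi$ and $N_W\le74\phi$ holds on all of $\mathbb R^T$.*

*Proof.* Suppose that $74\phi(\mathbf a)<D_W(\mathbf a)$ and $74\phi(\mathbf a')<N_W(\mathbf a')$. Let $\mathbf A=\mathbf A(\mathbf a)$ and $\Gamma=\mathbb E|\sum_kA_k\sigma_k|\ge D_W(\mathbf a)/\sqrt2$. Take $\zeta$ and $\Gamma'$ from Lemma 9.

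Rescale $\mathbf a$ and $\mathbf a'$ so that $\Gamma=\Gamma'=1$. Then $D_W(\mathbf a)\le\sqrt2$ and $N_W(\mathbf a')\le4$. Consequently,

$$\phi(\mathbf a)+18\phi(\mathbf a')<\frac{\sqrt2+72}{74}<0.993,\qquad A_1\le\sqrt2,\qquad A'_1\le4\sqrt m.\tag{6}$$

We construct a random instance in dimension $n=2d$. Throughout the proof, $o(1)$ denotes a quantity whose absolute value is at most $d^{-1/4}$ times a fixed polynomial in $bT$.

*Step 1: the coordinates.* Let $Q=Km$ and $j(s)=\lceil s/m\rceil$, so that oracle call $s\le Q$ belongs to block $j(s)$. We define points $\mathbf v_1,\dots,\mathbf v_{Q+1}$ of the cube, sampling all coordinates independently.

* Each of $d$ *signal coordinates* draws a uniform permutation $\pi$ of $\{1,\dots,K\}$ and independent uniform signs $\sigma_1,\dots,\sigma_K$. Put $\tau_j=A_{\pi(j)}\sigma_j$ and $U=\operatorname{sign}(\sum_j\tau_j)$. Its entry in $\mathbf v_s$ is $\mathbb E[U\mid\pi,(\sigma_j)_{j\le j(s)}]$.
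* Each of $d$ *noise coordinates* draws independent uniform signs $\xi_1,\dots,\xi_{Q+m}$. Put $\zeta_j=\zeta((\xi_s)_{j(s)=j})$ for $j\le K+1$. Its entry in $\mathbf v_s$ is $\xi_s$.

For $j\le K$, collect the $\tau_j$ in a vector $\boldsymbol\tau_j$ that vanishes on the noise coordinates. For $j\le K+1$, collect the $\zeta_j$ in a vector $\boldsymbol\zeta_j$ that vanishes on the signal coordinates. Set $\boldsymbol\tau_{K+1}=\boldsymbol\zeta_{K+1}$.

In a signal coordinate, exchangeability gives $\mathbb E[\tau_jU]=\Gamma/K=1/K$. Together with (5), this shows that for all $j\le K+1$ and $s\le Q+1$,

$$\mathbb E\langle\boldsymbol\tau_j,\mathbf v_s\rangle=\frac dK\,\mathbb 1[j(s)\ge j],\qquad\mathbb E\langle\boldsymbol\zeta_j,\mathbf v_s\rangle=\frac dK\,\mathbb 1[j(s)=j].\tag{7}$$

Let $\mathcal G_s$ be the $\sigma$-field generated by the learner's seed, all permutations, all $\sigma_j$ with $j\le j(s)$, and all $\xi_{s'}$ with $s'\le s$. Then $\mathbf v_s$ is $\mathcal G_s$-measurable. Moreover,

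$$\mathbb E[\mathbf v_s-\mathbf v_{s'}\mid\mathcal G_{s-1}]=\mathbf 0\qquad(s<s').\tag{8}$$

On signal coordinates, (8) is the tower property. On noise coordinates, both signs are independent of $\mathcal G_{s-1}$.

*Step 2: the set, the oracle and the losses.* Put $\Delta=d^{3/4}$ and

$$P_0=\{\mathbf 0\},\qquad P_s=P\big(\mathbf v_s,(Q+1-s)\Delta\big),\qquad\mathcal F=\operatorname{conv}\bigcup_{s=0}^{Q+1}P_s.$$

The oracle selects the first piece $P_s$ that contains a minimizer of the query. It returns the greedy point of that piece, or $\mathbf 0$ if $s=0$, with fixed conventions for equal or zero entries of the query.

For $j\le K$ and $t\in I_j$, define

$$\mathbf c_j=\frac{\boldsymbol\zeta_j-\boldsymbol\tau_j+\boldsymbol\tau_{j+1}}{dW},\qquad\mathbf g_t=\mathbb E[\mathbf c_j\mid\mathcal G_{bt}]=\frac{\mathbb E[\boldsymbol\zeta_j\mid\mathcal G_{bt}]-\boldsymbol\tau_j}{dW}.\tag{9}$$

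Set $\mathbf g_t=\mathbf 0$ for $t>KW$. The instance does not depend on the learner or its seed. By (6), all entries of $\mathbf c_j$ and $\mathbf g_t$ have absolute value at most $8\sqrt m/d$.

*Step 3: the promised bound is small.* In a signal coordinate, $d|\mathbf g_{1:T,i}|$ consists of $W$ copies of each $A_k/W$, together with zeros. By Ky Fan dominance, $\phi(\mathbf g_{1:T,i})\le\phi(\mathbf a)/d$. In a noise coordinate, Lemma 10 applies to $d\,\mathbf g_{1:T,i}$. Thus (6) gives

$$\mathbb E\sum_i\phi(\mathbf g_{1:T,i})\le\phi(\mathbf a)+18\phi(\mathbf a')<0.993.\tag{10}$$

*Step 4: the set is almost orthogonal to each $\mathbf c_j$.* By (7), $\mathbb E\langle\mathbf c_j,\mathbf v_s\rangle=0$ for every $s$. This inner product is a sum of $2d$ independent terms bounded by $8\sqrt m/d$, so its expected absolute value is at most $8\sqrt{2m/d}$. Replacing $\mathbf v_s$ by any point of $P_s$ changes it by at most $8\sqrt m\,Q\Delta/d$. Summing over the pieces, we obtain

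$$\mathbb E\max_{\mathbf x\in\mathcal F}|\langle\mathbf c_j,\mathbf x\rangle|=o(1).\tag{11}$$

*Step 5: call $s$ does not reach beyond $P_s$.* We may assume that the learner makes exactly $b$ calls per round, and that its rules are defined on all transcripts with plays in the cube.

Consider a simulated run of the first $KW$ rounds, with the same seed and losses, in which call $s$ is answered using only $P_0,\dots,P_s$. By induction, its $s$th query is $\mathcal G_{s-1}$-measurable, its $s$th answer is $\mathcal G_s$-measurable, and its play $\tilde{\mathbf x}_t$ is $\mathcal G_{bt}$-measurable.

Given $\mathcal G_{s-1}$, the coordinates are still independent. By (8) and Lemma 11, a fixed later piece $P_{s'}$ strictly beats $P_s$ on query $s$ with probability at most $8d/\Delta^2=8d^{-1/2}$. There are at most $Q^2$ pairs $s<s'$.

Outside an event of probability $8Q^2d^{-1/2}$, every simulated answer is therefore the true oracle's answer. In that case the two runs coincide, and $\mathbf x_t=\tilde{\mathbf x}_t$ for all $t\le KW$.

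*Step 6: the regret is large.* For $t\in I_j$, Step 5 and (9) give

$$\mathbb E\langle\mathbf g_t,\mathbf x_t\rangle=\mathbb E\langle\mathbf g_t,\tilde{\mathbf x}_t\rangle+o(1)=\mathbb E\langle\mathbf c_j,\tilde{\mathbf x}_t\rangle+o(1)=\mathbb E\langle\mathbf c_j,\mathbf x_t\rangle+o(1).\tag{12}$$

Since $\mathbf x_t\in\mathcal F$, this is $o(1)$ by (11).

The noise entries of the comparator $\mathbf v_{Q+1}\in\mathcal F$ are independent of $\mathcal G_Q$. Hence (7) and (9) give $\mathbb E\langle\mathbf g_t,\mathbf v_{Q+1}\rangle=-1/(KW)$ for each $t\le KW$. Summing over $t$ yields $\mathbb E\,R(T)\ge1-o(1)$.

For $d$ equal to a sufficiently large fixed polynomial in $bT$, this exceeds the bound in (10). Averaging the guarantee of Definition 4 over the instance gives a contradiction. $\square$

**Theorem 13.** *Let $T,b\ge1$. If a symmetric norm $\phi$ is attainable with $b$ calls per round, then there is $W\in\{1,\dots,T\}$ such that*

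$$\phi(\mathbf a)\ge\Phi_W(\mathbf a)/180\qquad\text{for all }\mathbf a\in\mathbb R^T.$$

*It suffices that the guarantee hold in dimensions up to a fixed polynomial in $bT$.*

*Proof.* The largest power of two $W\le T$ has $K=1$, so $N_W\le D_W$. Lemma 12 then gives $N_W\le74\phi$ for this window. We may therefore let $W$ be the smallest power of two with $N_W\le74\phi$.

If $W\ge2$, Lemma 12 gives $D_{W/2}\le74\phi$. Merging consecutive pairs of blocks shows that $D_W\le\sqrt2D_{W/2}$. Hence $\Phi_W\le74(1+\sqrt2)\phi\le180\phi$.

If $W=1$, take $\mathcal F=[-1,1]$ and $g_t=\sigma_ta_t$ with independent uniform signs. Every learner has expected regret $\mathbb E|\sum_t\sigma_ta_t|\ge\|\mathbf a\|_2/\sqrt2$. Thus $D_1\le\sqrt2\phi$, and again $\Phi_W\le180\phi$. $\square$

**Remark 14.** The FWAdaBound step $\mathbf x+\boldsymbol\varpi\odot(\mathbf w-\mathbf x)$ can leave $\mathcal F$. For example, unequal rates leave the segment from $\mathbf x=(0,0)$ to $\mathbf w=(1,1)$. With rates in $[0,1]$, the step does stay in the cube.

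Theorem 13 also holds for learners that play anywhere in the cube, provided that $R(T)$ in Definition 4 is replaced by

$$R(T)+2L\sum_t\operatorname{dist}_\infty(\mathbf x_t,\mathcal F),\qquad L=\max_t\|\mathbf g_t\|_1.$$

Indeed, feasibility was used only after (12), where we can instead use

$$\langle\mathbf c_j,\mathbf x_t\rangle\ge-\max_{\mathbf x\in\mathcal F}|\langle\mathbf c_j,\mathbf x\rangle|-\|\mathbf c_j\|_1\operatorname{dist}_\infty(\mathbf x_t,\mathcal F).$$

We have $\mathbf g_{jW}=(\boldsymbol\zeta_j-\boldsymbol\tau_j)/(dW)$, and the two terms have disjoint supports. Hence $\|\mathbf c_j\|_1\le2L$ for $j<K$. For $j=K$, the excess over $2L$ is at most $\big|\|\boldsymbol\zeta_{K+1}\|_1-\|\boldsymbol\zeta_K\|_1\big|/(dW)$. Its expectation is $o(1)$, because the difference is a sum of $d$ independent centered terms bounded by $4\sqrt m$.

## 7. Consequences

**Corollary 15.** *Let $1<p\le2$ and $\theta=1-1/p$. Let $C_p(T,b)$ be the infimum of all $C$ such that $C\|\cdot\|_p$ is attainable. Then*

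$$\frac{W_0^\theta}{360}\le C_p(T,b)\le272\,W_0^\theta,\qquad W_0=\max\Big\{1,\big(T^{2\theta}/b\big)^{1/(1+2\theta)}\Big\}.$$

*In particular, $C_p(T,1)=\Theta(T^{2(p-1)^2/(p(3p-2))})$, and a constant factor is possible exactly when $b=\Omega(T^{2-2/p})$.*

*Proof.* Let $M_W=\sup_{\mathbf a\ne\mathbf 0}\Phi_W(\mathbf a)/\|\mathbf a\|_p$. By Theorems 8 and 13, it suffices to prove $W_0^\theta/2\le\min_WM_W\le4W_0^\theta$. Note that $T^\theta/\sqrt{bW_0}\le W_0^\theta$, with equality if $W_0>1$.

By (1) and (2),

$$D_W(\mathbf 1_W)=W,\qquad N_W(\mathbf 1_T)\ge\frac T{2\sqrt{bW}}.\tag{13}$$

Hence $M_W\ge\max\{W^\theta,T^\theta/(2\sqrt{bW})\}$. The first term is at least $W_0^\theta$ if $W\ge W_0$, and the second is at least $W_0^\theta/2$ otherwise.

For the upper bound, let $q=1/\theta\ge2$. The inequality $\ln(eK/k)\le q(K/k)^{1/q}$ gives $\sum_k\omega_k^q\le2K(q/m)^{q/2}$. Also $\|\mathbf A(\mathbf a)\|_2\le\|\mathbf A(\mathbf a)\|_p\le W^\theta\|\mathbf a\|_p$. By Hölder's inequality,

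$$M_W\le W^\theta+T^\theta\sqrt{2q/(bW)}.$$

Recall that $(2q)^{1/q}\le2$. If $W=\lceil qW_0\rceil\le T$, we obtain $M_W\le(2+\sqrt2)W_0^\theta$. Otherwise, $T\le2qW_0$, and $\Phi_T\le2\|\cdot\|_1$ gives $M_T\le2T^\theta\le4W_0^\theta$. $\square$

**Corollary 16.** *There is an absolute constant $c>0$ with the following property. If $\phi$ is attainable and $\phi(\mathbf 1_T)\le\varepsilon T$, then*

$$\phi(\mathbf 1_\ell)\ge c\min\Big\{\ell,\ \frac1\varepsilon\sqrt{\frac\ell b}\Big\}\qquad(1\le\ell\le T).$$

*Proof.* Take $W$ from Theorem 13. By (13), $\sqrt W\ge1/(360\varepsilon\sqrt b)$. By (2), $D_W(\mathbf 1_\ell)\ge\min\{\ell,\sqrt{W\ell/2}\}$. Now use $\phi\ge D_W/180$. $\square$

Take $b=1$, and suppose that $\phi$ keeps the rate $O(T^{3/4})$ of [1] for coordinates that are always active. Then it charges $\Omega(\ell)$ to every coordinate that is active in $\ell\le\sqrt T$ rounds. Up to a constant, this is the bound obtained by always playing $\mathbf 0$.

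Our last result shows that adapting to the size of the whole gradient is easier. It uses online Frank–Wolfe [5] with line search and the doubling trick.

**Proposition 17.** *Suppose that Assumptions 1–3 hold with $b=1$ and that $\mathcal F$ has Euclidean diameter at most $1$. Then a deterministic learner guarantees $R(T)\le15\big(\sum_t\|\mathbf g_t\|_2^{4/3}\big)^{3/4}$.*

*Proof.* First suppose that $\eta>0$ satisfies $\sum_t(\eta\|\mathbf g_t\|_2)^{4/3}\le1$. Let

$$F_t(\mathbf x)=\eta\Big\langle\sum_{s\le t}\mathbf g_s,\mathbf x\Big\rangle+\tfrac12\|\mathbf x\|_2^2,$$

let $\mathbf y_t$ minimize $F_t$ over $\mathcal F$, and put $\rho_t=\|\mathbf x_t-\mathbf y_t\|_2\le1$. Start at $\mathbf x_1=\mathbf 0$, and obtain $\mathbf x_{t+1}$ from $\mathbf x_t$ by one Frank–Wolfe step on $F_t$ with exact line search.

The Frank–Wolfe gap is at least $F_t(\mathbf x_t)-F_t(\mathbf y_t)\ge\rho_t^2/2$. Comparing with the step size $\rho_t^2/2$ gives $F_t(\mathbf x_t)-F_t(\mathbf x_{t+1})\ge\rho_t^4/8$. Put $\Sigma=\eta\sum_t\langle\mathbf g_t,\mathbf x_t\rangle-F_T(\mathbf y_T)$. Then

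$$\Sigma\ge\sum_t\big(F_t(\mathbf x_t)-F_t(\mathbf x_{t+1})\big)\ge\tfrac18\sum_t\rho_t^4.$$

On the other hand, $F_t(\mathbf y_t)\ge F_{t-1}(\mathbf y_{t-1})+\eta\langle\mathbf g_t,\mathbf y_t\rangle$. With Hölder's inequality, this gives

$$\Sigma\le\sum_t\eta\|\mathbf g_t\|_2\,\rho_t\le\Big(\sum_t\rho_t^4\Big)^{1/4}\le(8\Sigma)^{1/4}.$$

So $\Sigma\le2$, and the regret is at most $(\Sigma+\frac12)/\eta\le2.5/\eta$.

In general, let $V_t=\sum_{s\le t}\|\mathbf g_s\|_2^{4/3}$. Start with the threshold $\Lambda=0$, and play $\mathbf 0$ while $\Lambda=0$. Whenever $V_t>\Lambda$, set $\Lambda=2V_t$ and restart with $\eta=\Lambda^{-3/4}$. The triggering round and the rounds before the next trigger together cost at most $3.5\Lambda^{3/4}$. The thresholds at least double and never exceed $2V_T$. Therefore

$$R(T)\le\frac{3.5\,(2V_T)^{3/4}}{1-2^{-3/4}}\le15V_T^{3/4}.\qquad\square$$

## 8. Conclusion

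We characterized, up to absolute constants, the regret bounds of a linear-oracle learner that sum a symmetric norm over the coordinates and hold in every dimension. Each of them is matched by Algorithm 1 with a single window shared by all coordinates. Within this class of bounds, no choice of momentum or coordinate-wise learning rates lets a feasible learner do better. The characterization does not cover bounds that depend on the dimension, on the order or signs of the gradients, or on further structure of the feasible set.

## References

[1] L. Wang, Y. Zhou, X. Wang, Z. Ji, and X. Liu, "A projection-free adaptive momentum optimization algorithm for mobile multimedia computing," *Wireless Communications and Mobile Computing*, article 8533687, 2022.

[2] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *Journal of Machine Learning Research*, vol. 12, pp. 2121–2159, 2011.

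[3] H. B. McMahan and M. Streeter, "Adaptive bound optimization for online convex optimization," COLT, 2010.

[4] L. Luo, Y. Xiong, Y. Liu, and X. Sun, "Adaptive gradient methods with dynamic bound of learning rate," ICLR, 2019.

[5] E. Hazan and S. Kale, "Projection-free online learning," ICML, 2012.

[6] C. W. Combettes, C. Spiegel, and S. Pokutta, "Projection-free adaptive gradients for large-scale optimization," arXiv:2009.14114, 2020.

[7] M. Sinha, "Lower bounds for linear-oracle online learning," arXiv:2609.38375, 2026.

[8] J. Weibel, P. Gaillard, W. M. Koolen, and A. Taylor, "An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles," arXiv:2610.37845, 2026.

[9] V. Aggarwal, "Sharp oracle-regret tradeoffs for projection-free online convex optimization," arXiv:2610.00254, 2026.

[10] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proceedings of the American Mathematical Society*, vol. 109, pp. 517–522, 1990.

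[11] S. Kwapień and C. Schütt, "Some combinatorial and probabilistic inequalities and their application to Banach space theory," *Studia Mathematica*, vol. 82, pp. 91–106, 1985.

[12] D. Garber and B. Kretzu, "New projection-free algorithms for online convex optimization with adaptive regret guarantees," COLT, 2022.

[13] K. Asgari and M. J. Neely, "Projection-free non-smooth convex programming," arXiv:2208.05127, 2022.

[14] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," NeurIPS, 2016.

[15] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," COLT, 2015.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[17] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, pp. 197–208, 1976.
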